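\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Average Consensus over Odd Finite Fields in Nearly Diameter Time\\
on Regular Networks of Polylogarithmic Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks in which every agent stores one element of a field and repeatedly replaces it with a fixed linear combination of its own value and those of its neighbors. Pasqualetti, Borra, and Bullo characterized the weights for which this iteration reaches consensus over a finite field, and asked which graphs admit such weights and how fast the iteration can be. We answer both questions for average consensus on a broad class of graphs. Every connected undirected regular graph with $n$ agents, diameter $D$, and degree at least $(\log n)^{c_0}$ admits weights that compute the exact average in at most $D(\log n)^{c_0}$ steps, where $c_0$ is an absolute constant. This holds over every field in which $2n\neq0$, so the alphabet need not grow with the network, and it extends to nearly regular graphs. The weights can be found in randomized polynomial time. For connected unit disk graphs over the same fields, a large constant minimum degree suffices, and the time is $O(D)$. Finally, we show that the time bound for nearly regular graphs is false in characteristic two.
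\end{abstract}

\section{Introduction}
In the average consensus problem, each agent of a network holds a value and all agents want to learn the mean. The simplest protocol is the iteration $x(k+1)=Ax(k)$, where the fixed matrix $A$ couples only neighboring agents. With the usual real weights, the mean is reached only in the limit. Pasqualetti, Borra, and Bullo \cite{PBB} proposed to run the iteration modulo a prime. Each agent then stores and transmits one symbol of a finite alphabet, and convergence, when it occurs, is exact.

The difficulty lies in finding the weights. The matrix must be doubly stochastic and have characteristic polynomial $s^{n-1}(s-1)$ \cite[Theorem 6.1]{PBB}. These are polynomial equations of degrees up to $n-1$, to be solved in a field that may have only three elements. The existence of weights for a given graph and characteristic, and the design of the fastest weights, are posed as open problems in \cite{PBB}. If any consensus value is acceptable, the agents can copy the value of a leader along a spanning tree. We study the two problems for the average, which depends on every agent.

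\medskip\noindent
\textbf{Related work} The design methods of \cite{PBB} are the direct solution of the polynomial equations and the Kronecker product of smaller solutions. Later work treats leader-following \cite{XH} and synchronization \cite{MLX} over finite fields. Recently, Hengster-Movri\'c, Lehk\'y, and Adib Yaghmaie \cite{HLA} generated consensus matrices by similarity transformations. In their method, as with Kronecker products, the graph is an output of the design.

Over the real numbers, Xiao and Boyd \cite{XB} optimized the asymptotic rate for symmetric weights, and the nonsymmetric problem was studied numerically in \cite{KGP}. Fixed weights give the exact average in optimal time on de Bruijn graphs \cite{DCZ}. On an arbitrary connected graph the exact average can be obtained by changing the model. One can let the weights vary with time, in which case twice the radius is enough \cite{Geo,HJOV}, or let the agents keep additional memory \cite{SH}. To our knowledge, no published result gives average consensus weights over a fixed finite field for graphs restricted only by their degrees, even without a bound on the time.

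We borrow several ideas. Assigning all poles of a network from one station is classical in decentralized control \cite{CM}, where the station has a dynamic controller with its own memory. Here the controllers must be built out of agents, whose values must also be averaged. Passing to an expanding subgraph in order to embed subdivisions goes back to Koml\'os and Szemer\'edi \cite{KS}. Liu and Montgomery \cite{LM} found paths of prescribed lengths in such subgraphs, and random walks are used for related embeddings in \cite{JLMY}. Our Lemma \ref{lem:embed} is a simple result of this type, which we prove for completeness.

\medskip\noindent
\textbf{Contributions} This paper makes three contributions.

First, we prove that every connected, nearly regular graph whose degrees exceed a fixed power of $\log n$ admits average consensus weights over every field in which $2n\ne0$. The convergence time is within a polylogarithmic factor of the diameter, which is a lower bound for every protocol. No expansion, symmetry, or short cycles are assumed, and the graph may have bridges. For connected unit disk graphs of large constant minimum degree, the time is within a constant factor of the diameter.

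Second, we give a design method that runs in randomized polynomial time on these nearly regular graphs. Its main component is a small graph, made of trees and long paths, on which doubly stochastic weights realize any transfer function from a large family. We place many copies of this graph in the network, and each copy cancels the dynamics of one short path.

Third, we show that characteristic two behaves differently. There are nearly regular graphs of diameter at most six on which every average consensus matrix over such a field needs $\Omega(\sqrt n)$ steps.

\medskip\noindent
\textbf{Paper organization} Section \ref{sec:notation} fixes notation, and Section \ref{sec:model} states the results and proves the lower bound. Section \ref{sec:analysis} reduces the design problem to the placement of compensators. Section \ref{sec:design} constructs them, and Section \ref{sec:application} places them. Section \ref{sec:conclusion} lists open problems, and the Appendix proves the embedding lemma.

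\section{Notation and Preliminary Concepts}\label{sec:notation}
Let $\F$ be a field. We write $\one$ for the vector of ones, $e_i$ for a coordinate vector, and $E_{ij}=e_ie_j^\tp$. A matrix $A$ is \emph{doubly stochastic} if $A\one=\one$ and $\one^\tp A=\one^\tp$. No sign condition is imposed.

Graphs are simple and undirected. A matrix $A=[a_{ij}]$ is \emph{compatible} with a graph if $a_{ij}=0$ whenever $i\ne j$ are not adjacent. We call $a_{ij}$ the weight of the arc $j\to i$. A \emph{copy} of one graph in another is a subgraph, not necessarily induced. In a rooted tree, a \emph{leaf} is a vertex without children, and each vertex counts as its own descendant. Logarithms are in base two.

We use polynomial matrices in an indeterminate $t$. The degree of such a matrix is the largest degree of an entry. If a principal block of determinant one is eliminated, the Schur complement has the same determinant as the whole matrix, and its inverse is the corresponding block of the inverse.

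Suppose that $K(t)$ is square and that $K(1)$ has zero row and column sums. Then $\adj K(1)$ is a multiple of $\one\one^\tp$. If $Y(t)$ is the minor obtained by deleting one row and the same column, Jacobi's formula therefore gives
\begin{equation}\label{eq:jacobi}
(\det K)'(1)=Y(1)\,\one^\tp K'(1)\one .
\end{equation}

\section{Existence and Speed of Average Consensus Networks}\label{sec:model}
Let $\mc G$ be a connected graph with $n\ge3$ vertices, diameter $D$, minimum degree $\delta$, and maximum degree $\Delta$. Assume that $n\ne0$ in $\F$, so that the average is defined. A matrix $A\in\F^{n\times n}$ \emph{achieves average consensus in $T$ steps} if
\[
A^k=\tfrac1n\one\one^\tp\qquad\text{for all }k\ge T .
\]
If $A$ is compatible with $\mc G$, then necessarily $T\ge D$.

\begin{example}[Connectivity is not enough]
On a path with three agents, a doubly stochastic matrix is symmetric and is determined by its two edge weights $w_1,w_2$. Its characteristic polynomial is $s^2(s-1)$ exactly when $2(w_1+w_2)=2$ and $3w_1w_2=1$. For a prime $p>3$, these equations have a solution in $\F_p$ only if $-3$ is a square, that is, $p\equiv1\pmod 3$. They have no real solution. \qed
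\end{example}

Our main result shows that such arithmetic obstructions disappear when the degrees are moderately large and comparable.

\begin{theorem}[Nearly regular networks]\label{thm:main}
There is an absolute constant $c_0$ with the following property. Suppose that
\begin{equation}\label{eq:degrees}
\delta\ge(\Delta/\delta)^2(\log n)^{c_0},
\end{equation}
and let $\F$ be any field in which $2n\neq0$. Then some matrix over $\F$ compatible with $\mc G$ achieves average consensus in at most $D(\log n)^{c_0}$ steps. It can be computed by a randomized algorithm in expected polynomial time, with field operations counted at unit cost.
\end{theorem}

For the standard geometric models of sensor networks, the logarithms and the regularity assumption can be removed.

\begin{theorem}[Networks with bounded independence]\label{thm:disk}
There are an absolute constant $c_1$ and a function $\delta_0$ with the following property. Suppose that no ball of radius three in $\mc G$ contains more than $\alpha$ pairwise nonadjacent vertices, and that $\delta\ge\delta_0(\alpha)$. Then, over any field in which $2n\ne0$, some matrix compatible with $\mc G$ achieves average consensus in at most $c_1D$ steps.
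\end{theorem}

By comparing areas, every unit disk graph satisfies the first hypothesis with $\alpha=49$.

\begin{remark}[Real averages]
If the initial values are integers in $[0,b]$, with $b\ge1$, take a prime $p>nb$. Each agent then recovers the integer sum from its final state by multiplying by $n$ modulo $p$, as in \cite[Section 6.1]{PBB}. The two theorems also apply directly to $\F=\mathbb R$. On these graphs the optimal convergence factor in the problem of \cite{XB}, with nonsymmetric weights allowed, is therefore zero. We make no claim about the size of the real weights. \qed
\end{remark}

The restriction on the characteristic cannot be dropped from Theorem \ref{thm:main}.

\begin{theorem}[Characteristic two]\label{thm:two}
For every $d\ge1$ there is a connected graph with $n=2d^2+1$ vertices, degrees in $\{d,d+1\}$, and diameter at most six, on which no compatible matrix over a field of characteristic two achieves average consensus in fewer than $d$ steps.
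\end{theorem}

All three proofs use the following form of the criterion in \cite[Theorem 6.1]{PBB}.

\begin{lemma}[Convergence time as a degree]\label{lem:degree}
A matrix $A$ achieves average consensus in $T$ steps if and only if it is doubly stochastic, $\det(I-tA)=1-t$, and $\deg\adj(I-tA)\le T$.
\end{lemma}
\begin{proof}
The first two conditions say that $1$ is a simple eigenvalue with left and right eigenvector $\one$, and that all other eigenvalues vanish. They hold exactly when $A^k=\one\one^\tp/n$ for all large $k$. In that case
\[
\adj(I-tA)=(1-t)\sum_{k\ge0}A^kt^k=I+\sum_{k\ge1}(A^k-A^{k-1})t^k ,
\]
which has degree at most $T$ exactly when $A^k$ is constant for $k\ge T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Take $d$ disjoint copies of $K_{d,d}$, and join a new vertex $o$ to one vertex of each copy. Suppose that $A$ achieves average consensus in $T$ steps, and let $A_i$ be its principal block on the $i$-th copy. Let $X,X'$ be the two sides of this copy, with $x\in X$ adjacent to $o$. Summing the rows in $X$ and subtracting the columns in $X'$ gives
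\[
a_{xo}+\sum_{u\in X}a_{uu}-\sum_{u\in X'}a_{uu}=0 .
\]
In characteristic two this says that $A_i$ has trace $a_{xo}$. This weight is nonzero, since otherwise the value of $o$ never reaches the copy. Hence $\det(I-tA_i)$ is not constant. The $(o,o)$ entry of $\adj(I-tA)$ is $\prod_i\det(I-tA_i)$, so Lemma \ref{lem:degree} gives $T\ge d$.
\end{proof}

\section{Analysis of Networks with Compensators}\label{sec:analysis}
A \emph{rooted network} is a doubly stochastic matrix $A$ with a distinguished vertex $r$. Its \emph{signature} is the pair of polynomials $(M,Y)$ given by
\[
\det(I-tA)=(1-t)M(t),\qquad \det(I-tA_{-r})=Y(t),
\]
where $A_{-r}$ is $A$ without row and column $r$. We have $M(0)=Y(0)=1$. If the network has $h$ vertices, then \eqref{eq:jacobi} gives
\begin{equation}\label{eq:mass}
M(1)=h\,Y(1).
\end{equation}
Our aim is a network on $\mc G$ with $M=1$. We build it with two operations, both of which preserve double stochasticity. Write $A=I-L$, so that $I-tA=(1-t)I+tL$.

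\emph{Gluing.} Identify the roots of two otherwise disjoint networks, and add their matrices $L$. The Schur complement at the root is the sum of the two Schur complements, minus $1-t$. If the second network has signature $(M_2,1)$, then the signature $(M,Y)$ of the first becomes $(M+(M_2-1)Y,\,Y)$.

\emph{Extension.} Add a new root $r'$ adjacent to $r$, and add $(e_r-e_{r'})(e_r-e_{r'})^\tp$ to $L$. The minor without $r'$ is $(1-t)M+tY$, and the full determinant is this minor minus $t^2Y$.

Thus the two operations multiply the column $(M,Y)^\tp$ by
\begin{equation}\label{eq:ops}
\begin{bmatrix}1&M_2-1\\0&1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}1&t\\1-t&t\end{bmatrix},
\end{equation}
which have determinants $1$ and $t^2$. For instance, extending a single vertex gives an edge with signature $(1+t,1)$.

A rooted graph $\mc H$ with $h$ vertices is a \emph{$(J,N)$-compensator} over $\F$, where $J\ge1$, if every pair of polynomials of degree at most $N$ satisfying
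\begin{equation}\label{eq:admissible}
Y(0)=1,\qquad M\equiv Y \pmod{t^J},\qquad Y(1)\ne0,\qquad M(1)=hY(1)
\end{equation}
is the signature of a rooted network compatible with $\mc H$.

An \emph{$\mc H$-skeleton} of $\mc G$ consists of a rooted tree $\mc T\subseteq\mc G$ and, for every leaf of $\mc T$, a copy of $\mc H$ rooted at that leaf, such that
\begin{enumerate}
\item the copies are disjoint and meet $\mc T$ only at their roots, and
\item every vertex outside $\mc T$ and the copies has a neighbor in $\mc T$.
\end{enumerate}
The skeleton has \emph{reach} $R$ if every vertex of $\mc T$ has a descendant leaf at distance less than $R$. Its \emph{height} is the height of $\mc T$.

\begin{theorem}[From skeletons to average consensus]\label{thm:skeleton}
Let $n\ne0$ in $\F$, and let $\mc H$ be a $(J,N)$-compensator with $h$ vertices, where $N=(R+1)(2R+J+1)$. If $\mc G$ has an $\mc H$-skeleton of reach $R$ and height $d$, then some matrix compatible with $\mc G$ achieves average consensus in $(2d+1)(R+h)(2R+J+1)$ steps.
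\end{theorem}

\begin{proof}
Attach each vertex outside the skeleton, as a \emph{pendant vertex}, to one neighbor in $\mc T$. At each nonleaf vertex of $\mc T$, select the edge to a child that is closest to a descendant leaf. The selected edges partition $\mc T$ into paths, which we call \emph{chains}. Each chain has at most $R$ vertices and ends at the root of a copy of $\mc H$. For a chain that does not contain the root of $\mc T$, its \emph{branch} consists of everything at or below its top vertex, together with the parent of that vertex, which is the root of the branch. We also regard each pendant edge as a branch.

\emph{Weights.} We show, from the leaves upward, that each branch has weights with signature $(M,1)$ and $\deg M\le 2R+J$. This is true for pendant edges.

Consider a chain whose lower branches already have such weights. Let $(M_0,Y_0)$ be the signature, still to be chosen, of its compensator. Move up the chain, gluing the branches attached at each vertex and then extending to the parent. By \eqref{eq:ops}, the resulting signature is $\Theta(t)(M_0,Y_0)^\tp$, where $\Theta$ does not depend on $(M_0,Y_0)$. The gluings at one vertex combine into a single triangular matrix of degree at most $2R+J$, however many there are. Let $j\le R$ be the number of extensions, and let $w$ be the number of vertices added to the compensator. Using \eqref{eq:mass} for the lower branches, we obtain
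\[
\det\Theta=t^{2j},\qquad \deg\Theta\le R(2R+J+1),\qquad
\Theta(0)\one=\one,\qquad
\Theta(1)=\begin{bmatrix}1&w\\0&1\end{bmatrix}.
\]

Put $(M_*,Y_*)^\tp=\Theta\one$. Choose $M$ of degree at most $2j+J$ with
\[
M\equiv M_*/Y_*\pmod{t^{2j+J}},\qquad M(1)=h+w,
\]
and let $z=(M,1)^\tp$. Then $z\equiv u\,\Theta\one\pmod{t^{2j+J}}$ for a polynomial $u$ with $u(0)=1$. It follows that
\[
(M_0,Y_0)^\tp:=\Theta^{-1}z=t^{-2j}\adj(\Theta)\,z
\]
is a polynomial vector congruent to $u\one$ modulo $t^J$. Its degree is at most $R(2R+J+1)+J\le N$, and its value at $t=1$ is $(h,1)^\tp$. So it satisfies \eqref{eq:admissible}, and the compensator realizes it. The branch then has signature $(M,1)$.

For the chain containing the root of $\mc T$, omit the last extension, so that $h+w=n$. Take instead $z=(1,Y)^\tp$, where $\deg Y\le 2j+J$, $Y\equiv Y_*/M_*\pmod{t^{2j+J}}$, and $Y(1)=1/n$. The same argument applies, and now $\Theta^{-1}z$ takes the value $(h/n,1/n)^\tp$ at $t=1$. We obtain a doubly stochastic matrix $A$, compatible with $\mc G$, with $\det(I-tA)=1-t$.

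\emph{Time.} Fix vertices $x$ and $y$. In $I-tA$, eliminate the nonroot vertices of every maximal branch that has neither $x$ nor $y$ among its nonroot vertices. Each eliminated block has determinant one, and eliminating it adds $(1-t)(M-1)$ to one diagonal entry, where $(M,1)$ is the signature of the branch. What remains consists of $x$, $y$, and at most $2d+1$ chains with their compensators. The Schur complement therefore has order at most $(2d+1)(R+h)+1$, degree at most $2R+J+1$, and determinant $1-t$. Its adjugate has the same $(x,y)$ entry as $\adj(I-tA)$. Lemma \ref{lem:degree} gives the bound.
\end{proof}

The degree $2R+J$ in this proof does not grow as we move up the tree. This is why small compensators suffice for a large network.

\section{Design of Compensators}\label{sec:design}
The graph $\mc G$ may be bipartite and may have no short cycles, so a compensator cannot rely on odd or short cycles. Call a rooted bipartite graph \emph{$\ell$-loose} if it can be built from its root by steps of two kinds: adding a new vertex joined to one existing vertex, and joining two distinct existing vertices by a path of length at least $\ell$ whose interior vertices are new.

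\begin{theorem}[Loose compensators]\label{thm:compensator}
For all integers $N\ge\ell\ge3$ there is an $\ell$-loose graph with $O(\ell^9N^3)$ vertices that is a $(2\ell+6,N)$-compensator over every field of characteristic different from two.
\end{theorem}

The compensator has two parts. A small tree sets the coefficients of low order, which long paths cannot affect. A system of long paths then sets the other coefficients, and its weights are found by solving linear equations. Throughout this section, $2\ne0$ in $\F$ and $q=\ell+3$.

\subsection{Design of high-order terms via long paths}
Let $\mc P$ be a rooted tree with at least two vertices, which we call \emph{ports}. Let $\mc H\supseteq\mc P$ be a connected bipartite graph with $m$ further vertices, which we call \emph{interior}. Let $\varepsilon_x=\pm1$ indicate the side of the bipartition containing $x$. List the ports first, and write a matrix compatible with $\mc H$ as
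\[
A=\begin{bmatrix}B&A_{12}\\A_{21}&A_{22}\end{bmatrix}.
\]
A \emph{wiring} is a choice of $A_{12},A_{21},A_{22}$ such that $A_{22}$ is nilpotent and every interior row and column of $A$ sums to one. Its \emph{transfer matrix} is
\[
\Phi(t)=t^2A_{12}(I-tA_{22})^{-1}A_{21}.
\]
This is the generating function of weighted walks from port to port through the interior. Eliminating the interior from $I-tA$ leaves $I-tB-\Phi$.

Define two linear functionals on polynomial matrices indexed by the ports:
\[
\mu(\Phi)=\one^\tp\bigl(\Phi'(1)-\Phi(1)\bigr)\one,\qquad
\nu(\Phi)=\sum_{c,d}(\varepsilon_c+\varepsilon_d)\,\Phi_{cd}(1).
\]
For a wiring, the matrix $S=(I-A_{22})^{-1}$ satisfies $SA_{21}\one=\one$ and $\one^\tp A_{12}S=\one^\tp$. Hence $\Phi(1)\one=A_{12}\one$ and $\one^\tp\Phi(1)=\one^\tp A_{21}$, so that
\begin{equation}\label{eq:ds}
A\text{ is doubly stochastic}\iff B+\Phi(1)\text{ is doubly stochastic}.
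\end{equation}
Also, $\Phi'(1)-\Phi(1)=A_{12}S^2A_{21}$, and so $\mu(\Phi)=m$.

\begin{lemma}[Realization of transfer matrices]\label{lem:wiring}
Let $Q\ge3q$, and let $\mc V$ be the space of polynomial matrices indexed by the ports that involve only the powers $t^q,\dots,t^Q$. There are an $\ell$-loose graph $\mc H\supseteq\mc P$, independent of $\F$ and with $m=O(|\mc P|^4\ell Q^3)$ interior vertices, and an element $\nu_0\in\F$, such that every $\Phi\in\mc V$ with $\mu(\Phi)=m$ and $\nu(\Phi)=\nu_0$ is the transfer matrix of a wiring.
\end{lemma}

\begin{proof}
All weights not mentioned below are zero. A \emph{thread} from $u$ to $v$ is a path with new interior vertices whose arcs directed toward $v$ have weight one. It adds one to the column sum of $u$ and to the row sum of $v$, and its interior rows and columns sum to one. The \emph{signal} $g_x$ at an interior vertex $x$ is the generating function of walks from the ports to $x$ through the interior. The signals are determined by $g_x=t\sum_ya_{xy}g_y$, with $g_a=e_a^\tp$ at each port $a$.

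\emph{Sources and sinks.} Given a port $d$, an interior vertex $x$, and an integer $j\ge\ell+2$, we construct a \emph{$(d,j)$-source at $x$}. It gives $x$ row sum one and signal $t^je_d^\tp$, and it has no arc leaving $x$. If $\varepsilon_x=(-1)^j\varepsilon_d$, it is a thread of length $j$ from $d$ to $x$.

Otherwise such a thread would create an odd cycle. In this case add a path $x,v,u$ with new vertices $v,u$, and set
\[
a_{xv}=-1,\qquad a_{uu}=a_{uv}=\tfrac12,\qquad a_{vu}=a_{vv}=-\tfrac12 .
\]
Add two threads of length $j-1$ from $d$ to $x$, and two of length $j-2$ from $d$ to $v$. Finally, add two return threads from $v$ to $d$ and one from $u$ to $d$, each of length $\ell$ or $\ell+1$ as the bipartition requires. The rows of $x,u,v$ and the columns of $u,v$ then sum to one, and the block on $\{u,v\}$ is nilpotent. Adding the signal equations at $u$ and $v$ gives $g_u+g_v=2t^{j-2}e_d^\tp$. Therefore
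\[
g_u=t^{j-1}e_d^\tp,\qquad g_v=(2t^{j-2}-t^{j-1})e_d^\tp,\qquad
g_x=2t^{j-1}e_d^\tp-tg_v=t^je_d^\tp .
\]
The return threads contribute to $\Phi$ a fixed term with exponents between $j+\ell-2\ge q$ and $j+\ell$.

A \emph{$(c,i)$-sink at $y$} is a $(c,i)$-source with all arcs reversed. It gives $y$ column sum one, and the walks from $y$ to the ports have generating function $t^ie_c$.

\emph{Zigzags.} For all ports $a,b,c,d$ with $\varepsilon_a\ne\varepsilon_b$, and all $i,j\ge q-1$ with $i+j\le Q-1$, add a new path
\[
a,\ y_1,\ x_1,\ y_2,\ x_2,\ \dots,\ y_\ell,\ x_\ell,\ b .
\]
Put a $(d,j)$-source at each $x_k$ and a $(c,i)$-sink at each $y_k$. This path has its own parameter $\theta\in\F$. Give weight $1-\theta$ to the arcs $x_k\to y_k$, and weight $\theta$ to the arcs $a\to y_1$, $x_k\to y_{k+1}$, and $x_\ell\to b$.

The resulting graph $\mc H$ is $\ell$-loose and has the stated size. For every choice of the parameters, all interior rows and columns sum to one. The only directed cycles in the interior lie in the nilpotent blocks of order two, so we have a wiring. A zigzag contributes to $\Phi$ the fixed terms of its sources and sinks, the fixed term $\ell\,t^{i+j+1}E_{cd}$, and $\theta$ times
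\begin{equation}\label{eq:direction}
t^{i+1}E_{ca}+t^{j+1}E_{bd}-t^{i+j+1}E_{cd}.
\end{equation}
All these terms lie in $\mc V$. Let $\Phi_0$ be the transfer matrix when all parameters vanish, and set $\nu_0=\nu(\Phi_0)$. Since $\mu(\Phi_0)=m$, it remains to show that the span of the matrices \eqref{eq:direction} contains $\mc V\cap\ker\mu\cap\ker\nu$.

\emph{The span.} Let $\varphi$ be a linear functional on $\mc V$ that vanishes on all the matrices \eqref{eq:direction}. Put $k_0=q-1$, and put $\psi_{cd}(k)=\varphi(t^{k+1}E_{cd})$ for $k_0\le k\le Q-1$. Then
\[
\psi_{cd}(i+j)=\psi_{ca}(i)+\psi_{bd}(j)\qquad(\varepsilon_a\ne\varepsilon_b).
\]
Write $\partial\psi(k)=\psi(k+1)-\psi(k)$, and take differences in $i$ and in $j$. Every port has a port of opposite sign, so for all $a,b,c,d$ we get
\[
\partial\psi_{ca}(i)=\partial\psi_{cd}(i+j)=\partial\psi_{bd}(j)
\qquad(i,j\ge k_0,\ i+j\le Q-2).
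\]
With $i=j=k_0$, this shows that all $\partial\psi_{cd}(k_0)$ have a common value $\lambda$. With $j=k_0$, it then shows that $\partial\psi_{cd}=\lambda$ on $[k_0,Q-2-k_0]$ and on $[2k_0,Q-2]$. Since $Q\ge3q$, these intervals cover $[k_0,Q-2]$. Hence $\psi_{cd}(k)=\lambda k+\gamma_{cd}$, where $\gamma_{cd}=\gamma_{ca}+\gamma_{bd}$ whenever $\varepsilon_a\ne\varepsilon_b$.

Taking $a=d$ shows that $\gamma$ vanishes on pairs of opposite signs. Taking $a,c$ positive and $b,d$ negative then gives $\gamma_{ca}=-\gamma_{bd}$. Thus $\gamma_{cd}$ is a constant multiple of $\varepsilon_c+\varepsilon_d$. We conclude that $\varphi$ is a linear combination of $\mu$ and $\nu$, as required.
\end{proof}

\subsection{Design of low-order terms via a tree}

\begin{lemma}[Truncated determinants on a tree]\label{lem:spider}
There is a tree with $O(q^2)$ vertices such that, for every polynomial $Y$ with $Y(0)=1$, some compatible matrix $B_0$ satisfies $\det(I-tB_0)\equiv Y\pmod{t^q}$.
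\end{lemma}
\begin{proof}
For $1\le k\le q$ and $\eta\in\{0,1\}$, take a path on $k$ vertices with weight one on all arcs. Its diagonal is zero, except for the entry $\eta$ at the last vertex. Let $f_{k,\eta}$ be the generating function of closed walks at its first vertex. Then
\[
f_{1,0}=1,\qquad f_{k,1}-f_{k,0}=t^{2k-1}+\cdots,\qquad f_{k+1,0}-f_{k,0}=t^{2k}+\cdots,
\]
so these series span $\F[t]/(t^q)$. Join a new vertex, with diagonal entry $\beta$, to the first vertex of each path, with weights $1$ and $\beta_{k,\eta}$ in the two directions. Then
\[
\det(I-tB_0)=P(t)\Bigl(1-\beta t-t^2\sum_{k,\eta}\beta_{k,\eta}f_{k,\eta}\Bigr),
\]
where $P$ is a fixed polynomial with $P(0)=1$. The second factor can be made congruent to $Y/P$ modulo $t^q$.
\end{proof}

The next lemma is the standard lifting of a special linear matrix through elementary matrices (see \cite{Mil}), with a bound on the degree.

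\begin{lemma}[Lifting]\label{lem:lift}
Let $W$ be a square matrix over $\F[t]/(t^q)$ with $W(0)=I$ and $\det W=1$. There is a polynomial matrix $U\equiv W\pmod{t^q}$ with $\det U=1$ and $\deg U\le14q$.
\end{lemma}
\begin{proof}
Gaussian elimination gives $W=W_-\diag(u_1,u_2,\dots)W_+$, with $W_\pm$ unitriangular. Put $v_k=u_1\cdots u_k$. The diagonal factor is the product of the blocks $\diag(v_k,v_k^{-1})$ in positions $k,k+1$. The blocks with odd $k$ are disjoint, and so are those with even $k$. Moreover, $\diag(v,v^{-1})=\omega(v)\omega(-1)$, where
\[
\omega(v)=(I+vE_{12})(I-v^{-1}E_{21})(I+vE_{12}).
\]
Hence $W$ is a product of $14$ unitriangular matrices. Lift each of them to a unitriangular polynomial matrix of degree less than $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compensator}]
The ports consist of a root, the tree of Lemma \ref{lem:spider}, and one further edge. Join these three pieces into a tree $\mc P$ by two edges, which will have weight zero. Let $\mc H$ be given by Lemma \ref{lem:wiring} with $Q=N+15q$. It has $h=|\mc P|+m=O(\ell^9N^3)$ vertices.

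Let $(M,Y)$ have degree at most $N$ and satisfy \eqref{eq:admissible} with $J=2q$. Write $M=Y+t^{2q}X$. With $B_0$ from Lemma \ref{lem:spider}, put
\[
B_1=\diag\left(B_0,\ \tau\begin{bmatrix}1&1\\-1&-1\end{bmatrix}\right),\qquad B=\diag(1,B_1).
\]
The last block is nilpotent, so $\det(I-tB_1)\equiv Y\pmod{t^q}$ for every $\tau$. Choose $\tau$ so that
\begin{equation}\label{eq:tau}
2\sum_{a\in\mc P}\varepsilon_a(1-B_{aa})=\nu_0 .
\end{equation}
This is possible because the coefficient of $\tau$ on the left is $\pm4$.

Let $\Gamma=\diag(Y,1,\dots,1)$. Apply Lemma \ref{lem:lift} to $(I-tB_1)\Gamma^{-1}$, and put $K_1=U\Gamma$. Then $\det K_1=Y$ and $K_1\equiv I-tB_1\pmod{t^q}$. Let $\sigma=\one^\tp K_1(1)\one$, and define a column $\xi$, a row $\zeta$, and a matrix $K$ by
\[
\xi=t^q\,U\,\Gamma(1)\one,\qquad
\zeta=t^q\Bigl(\one^\tp U(1)\Gamma-\frac{(1-t)X}{Y(1)}\,e_1^\tp\Bigr),\qquad
K=\begin{bmatrix}1-t+\sigma t^{2q}&-\zeta\\-\xi&K_1\end{bmatrix}.
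\]
We have $\xi(1)=K_1(1)\one$ and $\zeta(1)=\one^\tp K_1(1)$, so $K(1)$ has zero row and column sums. We also have $\zeta K_1^{-1}\xi=t^{2q}\bigl(\sigma-(1-t)X/Y\bigr)$, and therefore
\[
\det K=Y\Bigl(1-t+t^{2q}(1-t)X/Y\Bigr)=(1-t)M .
\]

Set $\Phi=I-tB-K$. Since $K\equiv I-tB\pmod{t^q}$ and $\deg K\le Q$, we have $\Phi\in\mc V$. The matrix $B+\Phi(1)=I-K(1)$ is doubly stochastic, and the nonzero off-diagonal entries of $B$ join ports of opposite signs. Hence $\nu(\Phi)$ equals the left side of \eqref{eq:tau}, which is $\nu_0$. By \eqref{eq:jacobi} and \eqref{eq:admissible},
\[
\mu(\Phi)=-\one^\tp K'(1)\one-|\mc P|=\frac{M(1)}{Y(1)}-|\mc P|=m .
\]
Lemma \ref{lem:wiring} provides a wiring with transfer matrix $\Phi$. Together with $B$ it forms a matrix $A$, which is doubly stochastic by \eqref{eq:ds}. Eliminating the interior from $I-tA$ leaves $K$, and eliminating it from $I-tA_{-r}$ leaves $K_1$. So $A$ has signature $(M,Y)$.
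\end{proof}

\section{Application to Nearly Regular and Geometric Networks}\label{sec:application}
By Theorems \ref{thm:skeleton} and \ref{thm:compensator}, it remains to find skeletons. This part of the argument does not involve the field.

\subsection{Nearly regular networks}
Put $\Lambda=\lceil\log n\rceil$ and $\ell=108\Lambda^3$. The following lemma is proved in the Appendix.

\begin{lemma}[Local embedding]\label{lem:embed}
Let $\mc H$ be an $\ell$-loose graph with $h$ vertices. Let $u$ be a vertex of a graph with at most $n$ vertices and minimum degree at least $100h^2\Lambda$. Then the ball of radius $\Lambda$ around $u$ contains a copy of $\mc H$, and a path of length at most $\Lambda$ from $u$ to the root of the copy that meets the copy only there.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set
\[
R=(\Lambda+2)(2\Lambda+3),\qquad J=2\ell+6,\qquad N=(R+1)(2R+J+1).
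\]
Let $\mc H$ be the compensator of Theorem \ref{thm:compensator}. It has $h=O(\Lambda^{42})$ vertices. Put also
\[
\kappa=\Delta/\delta,\qquad \chi=3(\Lambda+1),\qquad \delta_1=\frac{\delta}{4\chi},\qquad
b=24\kappa\Lambda,\qquad s=(h+1)(\Lambda+1).
\]
If $c_0$ is large enough, then \eqref{eq:degrees} implies
\begin{equation}\label{eq:slack}
\delta_1\ge 300h^2\Lambda\qquad\text{and}\qquad \delta_1\ge73\kappa bs .
\end{equation}

\emph{Centers and colors.} Independently, make each vertex a \emph{center} with probability $4\Lambda/\delta\le1/2$, and otherwise give it one of $\chi$ colors uniformly at random. By Chernoff's bounds and a union bound, with probability at least $1/2$ every vertex has
\begin{enumerate}
\item at least one and at most $b$ neighbors that are centers, and
\item at least $\delta_1$ and at most $6\Delta/\chi=24\kappa\delta_1$ neighbors of each color.
\end{enumerate}
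Fix such an outcome.

\emph{Arms.} An \emph{arm} at a center $v$ is a set $Z$ of at most $s$ noncenters with two properties. First, every vertex of $Z$ is within distance $\Lambda+1$ of $v$ in $\mc G[Z\cup\{v\}]$. Second, $Z$ contains a copy of $\mc H$ whose root is joined to $v$ by a path of length at most $\Lambda+1$, which lies in $Z\cup\{v\}$ and meets the copy only at its root.

We claim that, for any set of centers and any color class $V_i$, at least half of these centers can be given disjoint arms in $V_i$. Suppose that $x$ of them have arms and $y>x$ do not. Start with the union of the existing arms. Repeatedly add any vertex of $V_i$ that has at least two thirds of its neighbors in $\mc G[V_i]$ inside the current set. The edge boundary in $\mc G[V_i]$ is initially at most $24\kappa\delta_1sx$, and each addition lowers it by at least $\delta_1/3$. The final set $Z_*$ therefore has at most $73\kappa sx$ vertices. Every vertex of $\mc G[V_i\setminus Z_*]$ has degree at least $\delta_1/3$ in that graph.

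The centers without arms send at least $y\delta_1$ edges to $V_i$, and at most $73\kappa sxb$ of these end in $Z_*$. By \eqref{eq:slack}, one such center $v$ has a neighbor $u\in V_i\setminus Z_*$. Apply Lemma \ref{lem:embed} at $u$ in $\mc G[V_i\setminus Z_*]$. The resulting path, together with a shortest path in that graph from $u$ to each vertex of the copy, forms a new arm at $v$. This proves the claim.

Applying the claim with $\Lambda+1$ colors in succession gives an arm to every center. Doing so three times gives every center three arms, with all arms disjoint.

\emph{The skeleton.} The \emph{cell} of a center contains that center and its three arms. Each remaining vertex joins the cell of an adjacent center. In each cell choose a spanning tree, of depth at most $\Lambda+1$ from the center, in which each arm is joined to the rest of the cell only through the center. Contract the cells and take a breadth-first spanning tree of the resulting graph, whose diameter is at most $D$. Represent its edges by edges of $\mc G$, called \emph{links}. The links and the cell trees form a spanning tree of $\mc G$, which we root at the center of the first cell. Let $\mc T_0$ be the union of its paths from the root to all centers.

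An arm is \emph{free} if it contains no endpoint of a link. A free arm is disjoint from $\mc T_0$. For each center that has a free arm, choose one, append its path to $\mc T_0$, and keep its copy of $\mc H$. Call the resulting tree $\mc T$. Its height is at most $(D+1)(2\Lambda+3)$, and every vertex of $\mc G$ has a neighbor in $\mc T$, namely a center.

We now bound the reach. Suppose that a center $v$ has no free arm. At most one of its arms meets the link to the parent cell, so the other two meet links to distinct child cells. The centers of these cells are descendants of $v$ at distance at most $2\Lambda+3$, and their sets of descendants are disjoint. One of them has at most half as many descendants as $v$. After at most $\Lambda$ such moves we arrive at a center with a free arm.

From a noncenter of $\mc T_0$, a downward path reaches the center of its cell, or a link to a child cell, within $2\Lambda+2$ steps. Such a vertex therefore has a descendant center within distance $3\Lambda+4$. Altogether, every vertex of $\mc T$ has the end of an appended path as a descendant, within distance
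\[
(3\Lambda+4)+\Lambda(2\Lambda+3)+(\Lambda+1)<R .
\]
In particular, the leaves of $\mc T$ are exactly the roots of the chosen copies. We have found an $\mc H$-skeleton of reach $R$, and Theorem \ref{thm:skeleton} gives average consensus in $O(D\Lambda^{46})$ steps.

\emph{Computation.} The coloring can be checked and resampled, and the arms are found one at a time as above. Remark \ref{rem:algorithm} shows that Lemma \ref{lem:embed} can be carried out in expected polynomial time. The weights in Sections \ref{sec:analysis} and \ref{sec:design} require only polynomial arithmetic and the solution of linear systems of polynomial size.
\end{proof}

\subsection{Sensor networks}

\begin{proof}[Proof of Theorem \ref{thm:disk}]
Take $\ell=3$, $J=12$, $R=4$, and $N=105$. Let $\mc H$ be the compensator of Theorem \ref{thm:compensator}, whose order $h$ is an absolute constant. Let the centers be a maximal independent set, and assign every other vertex to an adjacent center, so that the cell trees are stars. Construct the links and the tree $\mc T_0$ as in the previous proof. The height of $\mc T_0$ is at most $3D$.

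Every noncenter of $\mc T_0$ is an endpoint of a link. The center of the child cell of this link is a descendant of that vertex at distance at most two, and each center arises in this way from at most two vertices. There are at most $\alpha$ centers within distance three of a center $v$. Hence $v$ has at most $2\alpha$ neighbors in $\mc T_0$.

Process the centers in turn. In the neighborhood of each center $v$, choose a clique on $h$ vertices that avoids $\mc T_0$ and all earlier cliques. An earlier clique meeting this neighborhood belongs to a center within distance two of $v$, so at most $2\alpha+\alpha h$ neighbors are unavailable. The neighborhood has no independent set of size $\alpha+1$. By Ramsey's theorem, the clique exists if $\delta_0(\alpha)$ is large enough.

Place a copy of $\mc H$ in each clique, and join its root to the center. This gives an $\mc H$-skeleton of reach $4$ and height at most $3D+1$. Theorem \ref{thm:skeleton} completes the proof.
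\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
On connected graphs satisfying \eqref{eq:degrees}, and for odd primes $p$, the necessary condition $p\nmid n$ observed in \cite{PBB} is also sufficient for average consensus over $\F_p$. One symbol of memory per agent and one fixed matrix then compute the average within a polylogarithmic factor of the time needed by any protocol.

Our constants are far from practical. For large $n$ the proof gives $c_0=87$, and we have not tried to reduce this exponent. We do not know whether the ratio $\Delta/\delta$ can be removed from \eqref{eq:degrees}, or whether a constant minimum degree suffices in general. In characteristic two, Theorem \ref{thm:two} rules out the time bound but leaves existence open. Our design is also centralized, and a distributed version would be useful.

\section*{Appendix}
We use Cheeger's inequality in the following form \cite{SJ}. For a connected graph on a vertex set $W$, let $\vol(S)$ be the sum of the degrees in $S$. The conductance of a cut is $e(S,W\setminus S)/\min\{\vol(S),\vol(W\setminus S)\}$. If $\lambda_2$ is the second largest eigenvalue of the simple random walk, then some cut has conductance at most $\sqrt{2(1-\lambda_2)}$. Such a cut can be found among the level sets of an eigenvector for $\lambda_2$.

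\begin{proof}[Proof of Lemma \ref{lem:embed}]
\emph{An expanding subgraph.} Put $\gamma=12h^2$, and let $V_r$ be the ball of radius $r$ around $u$. For some $r<\Lambda$ we have $|V_{r+1}|\le2|V_r|$. Then $V_{r+1}$ spans at least $25h^2\Lambda|V_{r+1}|$ edges. Keep a bipartite subgraph with at least half of these edges, and from now on count edges in this subgraph. The set $W=V_{r+1}$ satisfies
\begin{equation}\label{eq:dense}
e(W)>\gamma|W|\log|W| .
\end{equation}
Let $W$ be a minimal nonempty subset with this property. For nonempty $S\subset W$ with $|S|\le|W|/2$, neither $S$ nor $W\setminus S$ satisfies \eqref{eq:dense}. Therefore
\begin{equation}\label{eq:cut}
\begin{aligned}
e(S,W\setminus S)&>\gamma|S|\log(|W|/|S|)\ge\gamma|S|,\\
\vol(S)&=2e(S)+e(S,W\setminus S)\le(2\Lambda+1)\,e(S,W\setminus S).
\end{aligned}
\end{equation}
Thus the graph on $W$ is connected, has minimum degree greater than $\gamma$, and satisfies $\lambda_2\le1-1/(18\Lambda^2)$.

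Let $P$ be its random walk and $\pi$ its stationary distribution, so that $\pi\ge n^{-2}$. The spectrum of $P$ is symmetric about zero. If $k$ has the parity of the distance from $x$ to $y$, the eigenvalues $\pm1$ contribute $2\pi(y)$ to $P^k(x,y)$. The others contribute at most $\sqrt{\pi(y)/\pi(x)}\,e^{-k/(18\Lambda^2)}$ in absolute value. For such $k$ we obtain
\begin{equation}\label{eq:mix}
\pi(y)\le P^k(x,y)\le3\pi(y)\qquad\text{whenever }k\ge36\Lambda^3=\ell/3 .
\end{equation}

\emph{The embedding.} Take a shortest path from $u$ to $W$ in the original graph, and map the root of $\mc H$ to its last vertex. We embed $\mc H$ in $W$ by following its construction. A vertex with one existing neighbor can always be added, since $\gamma>h$.

Suppose that a path of length $k$, with $\ell\le k\le h$, is required between embedded vertices $x$ and $y$. Its parity is correct, because both graphs are bipartite and the embedded part is connected. Take a random walk $X_0=x,X_1,\dots,X_k$ conditioned on $X_k=y$, and fix $0<i\le j<k$. One of the intervals $[0,i]$, $[i,j]$, $[j,k]$ has length at least $\ell/3$; call it $[a,b]$. Write $\omega(\cdot)$ for the product of transition probabilities along a walk. By \eqref{eq:mix} and reversibility, any values $x_0,\dots,x_a$ and $x_b,\dots,x_k$ occur with probability
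\[
\frac{\omega(x_0,\dots,x_a)\,P^{b-a}(x_a,x_b)\,\omega(x_b,\dots,x_k)}{P^k(x,y)}
\le3\,\omega(x_0,\dots,x_a)\,\omega(x_k,\dots,x_b).
\]
So the joint law of these two pieces is at most three times that of independent walks started at $x$ and $y$. Given its past, each step of such a walk hits a specified vertex with probability at most $1/\gamma$. It follows that $X_i$ is already in use with probability at most $3h/\gamma$, and that $X_i=X_j$ with probability at most $3/\gamma$ when $i<j$. The total probability of a collision is at most $9h^2/(2\gamma)<1/2$. Hence the required path exists.
\end{proof}

\begin{remark}[Finding the embedding]\label{rem:algorithm}
The minimality of $W$ is used only to obtain the bounds on the minimum degree and on $\lambda_2$. Suppose that a set satisfying \eqref{eq:dense} violates one of these bounds. Then a vertex of low degree, a connected component, or the cut from Cheeger's inequality violates \eqref{eq:cut}. One side of this cut must satisfy \eqref{eq:dense}, and we pass to that side. This happens fewer than $n$ times. The conditioned walks can be sampled using the powers of $P$, and each trial succeeds with probability greater than $1/2$. The embedding is thus found in expected polynomial time. \qed
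\end{remark}

\end{document}
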